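\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{Inadmissibility of Robust Wald-type Tests and the Optimal Test with Bounded Level Influence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust tests of two-sided and multiparameter hypotheses are usually optimized within the class of Wald-type statistics. We remove this restriction for general parametric models. Under two mild conditions, every bounded-influence Wald-type test is asymptotically inadmissible: one other test has a smaller worst-case level at every contamination radius and a larger power at every contiguous alternative. We then solve Hampel's problem of maximizing the local power under a bound on the level influence, over all regular tests. The solution subtracts a quadratic penalty from the score statistic. In the high-efficiency range, its loss of efficiency is essentially the square of the loss of the best Wald-type test. For a simple hypothesis on $r$ parameters, the level sensitivity needed for nearly full efficiency is of order $\sqrt r$, whereas that of a Wald-type test is never below $r$.
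\end{abstract}

\section{Introduction}

A robust test should keep its level when a small part of the data is contaminated, and should give up as little power as possible in return. For one-sided hypotheses on a scalar parameter the best compromise is known among all tests. It is the clipped likelihood ratio test of Huber (1965) and Huber and Strassen (1973), whose asymptotic versions are due to Rieder (1978) and, with nuisance parameters, to Wang (1981).

For two-sided and multiparameter hypotheses the theory has followed another route. One takes a quadratic form in an asymptotically linear statistic and optimizes its influence function. This gives the optimal bounded-influence tests of Ronchetti (1982), Hampel et al.\ (1986), Peracchi (1991), Heritier and Ronchetti (1994) and M\"uller (1998). The tests of Basu et al.\ (2016), based on minimum density power divergence estimators (MDPDE), belong to the same class. Optimality in this literature is relative to the class, and Rieder (2000) notes that optimally robust multisided tests are in general unavailable.

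Our starting point is the influence analysis of the MDPDE tests by Ghosh et al.\ (2016). They show that the level influence function is zero, and state that the same holds at every order. However, their own formula for the asymptotic level has a nonzero second derivative, in agreement with Heritier and Ronchetti (1994); see (\ref{second}) below. They also suggest combining several Wald-type tests in place of choosing one tuning parameter. This raises two questions. How small can the distortion of the level be made, for a given power, if every test is allowed? And is a Wald-type test ever the best choice?

In this paper we answer both questions. Theorem \ref{T1} constructs a test that improves on a given Wald-type test at all contamination radii and all contiguous alternatives at once. It applies to the normal-model MDPDE tests, and also to the two-sided test based on Huber's score, which is optimal within the Wald-type class. Theorem \ref{T2} identifies the optimal test under a bound on the second order level influence. Theorems \ref{T3} and \ref{T4} measure the gain, with matching lower bounds.

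We use several earlier ideas. The curvature of an arbitrary power function was studied as a Hilbert--Schmidt operator by Milbrodt and Strasser (1990) and Janssen (1995). Its trace is the local power criterion of SenGupta and Vermeire (1986). Contamination is treated as a convex set of tangents, as in Rieder (2000), and one of our penalties is a contrast in the manner of Hausman (1978). Theorem \ref{T4} is related in spirit to He and Simpson (1993), who showed that locally linear estimators are suboptimal for bias in high dimensions. It is also related to Canonne et al.\ (2023), who found the sample complexity of robust Gaussian mean testing up to logarithmic factors. Neither paper treats the level influence.

The paper is arranged as follows. Section 2 fixes the notation. Section 3 gives the inadmissibility theorem, and Section 4 the optimal test. Efficiencies are compared in Section 5. Section 6 contains examples and Section 7 some concluding remarks. The proofs are in the Appendix.

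\section{Preliminaries}

\subsection{The Model and the Contaminated Distributions}

Let $X_1,\dots,X_n$ be i.i.d.\ observations in a Euclidean space. The model $\{F_\theta:\theta\in\Theta\subset\mathbb R^p\}$ is differentiable in quadratic mean at an interior point $\theta_0$, with score $u$ and nonsingular information matrix $\mathcal I$. Expectations, inner products and null sets refer to $F=F_{\theta_0}$. We test $m(\theta)=0_r$ at a level $\alpha\in(0,1)$, where $m(\theta_0)=0_r$ and the $p\times r$ matrix $M=\partial m^T(\theta_0)/\partial\theta$ has rank $r$. The simple hypothesis corresponds to $r=p$.

The nuisance scores form the space $\mathcal N=\{d^Tu:M^Td=0\}$. Let $\V$ be the orthogonal complement in $L^2(F)$ of $\mathcal N$ and the constants, and let $\bar f$ denote the projection of $f$ on $\V$. The standardized efficient score
\[
\Lambda=(M^T\mathcal I^{-1}M)^{-1/2}M^T\mathcal I^{-1}u
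\]
has orthonormal components in $\V$. For $d\in\mathbb R^p$ put $\delta=(M^T\mathcal I^{-1}M)^{-1/2}M^Td$, so that $d^Tu-\delta^T\Lambda\in\mathcal N$.

For an arbitrary distribution $H$ consider
\[
F_{n,d,\varepsilon,H}=\Big(1-\frac{\varepsilon}{\sqrt n}\Big)F_{\theta_0+d/\sqrt n}+\frac{\varepsilon}{\sqrt n}H .
\]
The worst-case asymptotic level and power of a sequence of tests $\varphi_n$ are
\[
\bar\alpha(\varepsilon)=\limsup_n\sup_H\E_{n,0,\varepsilon,H}\varphi_n,\qquad
\underline\beta(d,\varepsilon)=\liminf_n\inf_H\E_{n,d,\varepsilon,H}\varphi_n .
\]
Write $Z_n(f)=n^{-1/2}\sum_if(X_i)$ and $Hf=\int f\,dH$. Suppose that $f$ is a bounded vector with components in $\V$. By Lindeberg's theorem, under $F_{n,d,\varepsilon,H_n}$ and for any sequence $H_n$,
\begin{equation}\label{clt}
Z_n(f)-\E[f\Lambda^T]\delta-\varepsilon H_nf\ \xrightarrow{\ \mathcal L\ }\ N(0,\E ff^T).
\end{equation}

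\subsection{Wald-type Test Statistics}

We call a test \emph{Wald-type} if it rejects when $W_n>\chi:=\chi^2_{r,\alpha}$, where
\[
W_n=|Z_n(\psi)|^2+o_F(1),
\]
the vector $\psi$ has $r$ orthonormal components in $\V$, and $A=\E\psi\Lambda^T$ is nonsingular. The Wald statistic of a regular asymptotically linear estimator, with influence function $\mathcal{IF}$ and covariance $\Sigma$, has this form with $\psi=(M^T\Sigma M)^{-1/2}M^T\mathcal{IF}$. Robust score statistics have the same form. Put
\[
\gamma=\operatorname{ess\,sup}|\psi|,\qquad G(a)=P\big(\chi^2_r(a^2)>\chi\big),\qquad k=G''(0)=\frac{2\chi f_r(\chi)}{r},
\]
where $f_r$ is the $\chi^2_r$ density. Contaminations $H$ with a bounded $F$-density give contiguous sequences. Hence Le Cam's third lemma shows that the Wald-type test has
\begin{equation}\label{wald}
\underline\beta_W(d,0)=G(|A\delta|),\qquad \bar\alpha_W(\varepsilon)\ge G(\gamma\varepsilon).
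\end{equation}
For contamination at a point $x$, Ghosh et al.\ (2016) obtain the level $G(\varepsilon|\psi(x)|)$. Its first derivative at $\varepsilon=0$ vanishes, but
\begin{equation}\label{second}
\frac{\partial^2}{\partial\varepsilon^2}G(\varepsilon|\psi(x)|)\Big|_{\varepsilon=0}=k|\psi(x)|^2 .
\end{equation}

\section{Inadmissibility of the Wald-type Tests}

We assume that $\gamma<\infty$ and impose two conditions.
\begin{itemize}
\item[(A1)] The operator norm of $A$ is less than one.
\item[(A2)] Let $\mathcal E$ be the linear span of $1$ and the components of $u$ and $\psi$. If $|y|=\gamma$, then no nonzero nonnegative function in $\mathcal E$ vanishes outside $\{\psi=y\}$.
\end{itemize}
Condition (A1) says that the test is not fully efficient in any direction. It is automatic when no nonzero linear combination of the components of $\Lambda$ is bounded. Condition (A2) is automatic when the distribution of $\psi$ has no atoms. It also holds for Huber's score (Section 6.1).

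\begin{theorem}\label{T1}
Consider a Wald-type test with $\gamma<\infty$ that satisfies (A1) and (A2). There are bounded vectors $\widetilde\psi$ and $v$ with components in $\V$, and constants $\lambda,c,\eta>0$, such that the test which rejects when
\begin{equation}\label{new}
|Z_n(\widetilde\psi)|-\lambda|Z_n(v)|>c
\end{equation}
has asymptotic level $\alpha$ at the model and has the following properties.
\begin{enumerate}
\item For every $\varepsilon>0$,
\[
\bar\alpha(\varepsilon)\le G\big((1-\eta)\gamma\varepsilon\big)<\bar\alpha_W(\varepsilon).
\]
\item For every $d$ with $\delta\ne0$ and every $0\le\varepsilon\le\eta|A\delta|$,
\[
\underline\beta(d,\varepsilon)\ge G\big((1+\eta)|A\delta|\big)>\underline\beta_W(d,0).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix A.2.
\end{proof}

The test (\ref{new}) depends on neither $\varepsilon$ nor $d$. Its power influence function is bounded, because $\widetilde\psi$ and $v$ are.

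The reason for the improvement is the following. To bias $Z_n(\psi)$ maximally, the contamination has to concentrate where $|\psi|$ is largest. This shifts a second statistic $Z_n(v)$, which true alternatives leave unchanged. Subtracting $\lambda|Z_n(v)|$ therefore gains order $\lambda$ in the worst-case level and costs only order $\lambda^2$ in power. Part of the gain pays for a more efficient $\widetilde\psi$.

\section{The Optimal Test under Bounded Level Influence}

\subsection{Level Sensitivity and Efficiency of an Arbitrary Test}

For $g\in L^2(F)$ with mean zero, let $F_{n,g}$ be any sequence with
$\sqrt n(\sqrt{dF_{n,g}}-\sqrt{dF})\to\frac12g\sqrt{dF}$ in $L^2$. We call a sequence of tests \emph{regular} if $\pi(g)=\lim_n\E_{F_{n,g}}\varphi_n$ exists for all $g$, if $\pi(0)=\alpha$, and if $\pi(g+\nu)=\pi(g)$ for all $\nu\in\mathcal N$. The limits always exist along a subsequence, and the last requirement is void for a simple hypothesis.

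Let $Z$ be the centred Gaussian process on $\V$ with $\E Z(f)Z(g)=\ip fg$. The rejection probabilities of regular sequences are exactly the functions
\begin{equation}\label{rep}
\pi(g)=\E\big[\varphi\,e^{Z(g)-\|g\|^2/2}\big],\qquad g\in\V,
\end{equation}
where $\varphi=\varphi(Z)\in[0,1]$ and $\E\varphi=\alpha$ (see Appendix A.1). We identify a regular sequence with $\varphi$. The Hessian of $\pi$ at zero is $kK$, where
\[
\ip{Kf}{g}=k^{-1}\E\big[\varphi\,\{Z(f)Z(g)-\ip fg\}\big].
\]
If $H$ has a bounded $F$-density $h$, the asymptotic level under $F_{n,0,\varepsilon,H}$ is $\pi(\varepsilon\bar h)$. Such functions $\bar h$ are dense in
\[
\mathcal C=\{\bar h:\ h\in L^2(F),\ h\ge0,\ \E h=1\}.
\]
Let $\Pi$ be the projection on the span of the components of $\Lambda$. Inner products and norms of operators are those of Hilbert--Schmidt, unless stated otherwise.

\begin{definition}
The level sensitivity and the efficiency of a regular test are
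\[
S(\varphi)=\sup_{g\in\mathcal C}\ip{Kg}{g},\qquad \eff(\varphi)=\frac1r\ip K\Pi .
\]
For $b>0$, let $e^*(b)$ be the supremum of $\eff(\varphi)$ subject to $S(\varphi)\le b$. Let $e_W(b)$ be the same supremum over Wald-type tests.
\end{definition}

Thus $kS$ is the largest second order level influence. The efficiency is the mean curvature of the power function at the model, relative to that of the classical test $\varphi_0=1\{|Z(\Lambda)|^2>\chi\}$. It is at most one by the Neyman--Pearson lemma. For a Wald-type test, $K$ is the projection on the span of $\psi$, so that
\[
S=\gamma^2\ge r,\qquad \eff=\operatorname{trace}(A^TA)/r .
\]
For $r=1$, finding $e_W(b)$ is therefore the usual Hampel problem for tests.

Replacing $\varphi(Z)$ by $\{\varphi(Z)+\varphi(-Z)\}/2$ preserves $K$ and removes the first order level influence. So it costs nothing to require that this influence vanish.

\subsection{The Solution of Hampel's Problem}

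For a self-adjoint Hilbert--Schmidt operator $Q$ on $\V$, with eigenvalues $q_j$ and orthonormal eigenbasis $e_j$, put
\[
T(Q)=\sum_jq_j\{Z(e_j)^2-1\},\qquad \sigma(Q)=k^{-1}\max_{0\le\varphi\le1,\ \E\varphi=\alpha}\E[\varphi\,T(Q)].
\]
Let $\mathcal D$ be the closed convex hull of $\{g\otimes g:g\in\mathcal C\}$. Its elements are nonnegative operators. Finally, let
\[
b_0=\inf\{S(\varphi)/\eff(\varphi):\eff(\varphi)>0\}.
\]
Any bounded-influence Wald-type test gives a finite upper bound for $b_0$.

\begin{theorem}\label{T2}
\begin{enumerate}
\item For every $b>0$ the supremum $e^*(b)$ is attained, and
\begin{equation}\label{dual}
r\,e^*(b)=\min_{\lambda\ge0,\ D\in\mathcal D}\{\sigma(\Pi-\lambda D)+\lambda b\}.
\end{equation}
\item If $b>b_0$, the optimal test is almost surely unique. It is
\[
\varphi^*=1\{T(\Pi-\lambda D)>c\},
\]
where $(\lambda,D)$ is any minimizer in (\ref{dual}) and $c$ gives level $\alpha$. It is not a Wald-type test unless it is the classical test $\varphi_0$.
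\item If $b>b_0$ and $r=1$, the optimum is attained by rejecting for large values of
\begin{equation}\label{three}
Z_n(\Lambda)^2-Z_n(\bar s_1)^2-Z_n(\bar s_2)^2 ,
\end{equation}
where, for a positive definite $2\times2$ matrix $B$ and an affine map $\ell:\mathbb R^p\to\mathbb R^2$,
\begin{equation}\label{lcp}
(s_1(x),s_2(x))^T=\arg\min_{y\in[0,\infty)^2}\Big\{\tfrac12y^TBy-y^T\ell(u(x))\Big\}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix A.3.
\end{proof}

The functions $s_1$ and $s_2$ are continuous and piecewise affine in the score. When $B$ is diagonal, they are positive parts of affine functions of it. So for one restriction the optimization over all tests reduces to the choice of finitely many constants. The classical solution removes the excess of the score over its clipping points and then squares the sum. The statistic (\ref{three}) squares the full score sum and then subtracts the squared sums of the excesses.

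\section{The Efficiency Lost through Robustness}

\subsection{A Fixed Number of Restrictions}

Both $e_W$ and $e^*$ are governed by the tail function
\[
\tau(b)=\E\big(|\Lambda|-\sqrt b\big)_+^2 ,
\]
which tends to zero as $b\to\infty$. No further assumption on the model is needed.

\begin{theorem}\label{T3}
For every $\rho\in(0,1)$ there is a constant $C$ such that, for all sufficiently large $b$,
\begin{align}
r^{-1}\tau(b)&\le1-e_W(b)\le C\,\tau\big((1-\rho)b\big),\label{lw}\\
C^{-1}\tau\big((1+\rho)b\big)^2&\le1-e^*(b)\le C\,\tau\big((1-\rho)b\big)^2 .\label{ls}
\end{align}
The upper bound in (\ref{ls}) is achieved by a quadratic form in finitely many statistics $Z_n(f)$ with bounded $f$.
\end{theorem}

\begin{proof}
See Appendix A.4.
\end{proof}

For the last-mentioned test, choose the bounded vector $f$ to take all its values in its essential range. By (\ref{clt}), the asymptotic level is a smooth even function of the bounded vector $\varepsilon Hf$. Consequently $\bar\alpha(\varepsilon)=\alpha+\frac12kS\varepsilon^2+O(\varepsilon^4)$. The gain therefore persists when the supremum over all $H$, including point masses, is taken before the limits.

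\subsection{Many Restrictions}

\begin{theorem}\label{T4}
Consider simple null hypotheses on $r$ parameters.
\begin{enumerate}
\item Suppose that $\E(y^T\Lambda)^4\le m_4$ for all unit vectors $y$. For every $\eta>0$ there is a constant $b_\eta$, depending only on $\eta$, $m_4$ and $\alpha$, such that $e^*(b_\eta\sqrt r)\ge1-\eta$.
\item In the model $N(\theta,I_r)$ we have $e^*(b)\le C(b/\sqrt r)^{1/2}$ for all $b>0$, where $C$ depends only on $\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix A.5.
\end{proof}

The constant $k$ is of order $r^{-1/2}$. Hence the second order level influence $kS$ of every Wald-type test is at least of order $\sqrt r$, however much efficiency is sacrificed. By part 1, a nearly efficient test can keep $kS$ bounded as $r$ grows. By part 2, this order cannot be improved in general.

\section{Examples}

\subsection{Test for a Normal Mean}

Consider $N(\theta,I_r)$ and the hypothesis $\theta=0$. The MDPDE with tuning parameter $\beta>0$ has $\psi(x)\propto xe^{-\beta|x|^2/2}$, which is bounded and has no atoms. So Theorem \ref{T1} applies for every $\beta>0$.

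Here one can take $v\propto|\psi|^2-r$. This function is even and centred, hence orthogonal to $\mathcal E$. It satisfies the requirement (\ref{det}) of the proof because $H|\psi|^2\ge|H\psi|^2$ and $\gamma^2>r$. The average $(nr)^{-1}\sum_i|\psi(X_i)|^2$ is an empirical version of the chi-square inflation factor of Ghosh et al.\ (2016), with their matrix $J$ held at its model value. The improved test thus penalizes the distance of this factor from one.

Now let $r=1$, with known or unknown variance, and take Huber's score $\psi(x)\propto\max\{-a,\min(x,a)\}$ with $0<a<\infty$. A combination of $1,x,x^2,\psi$ that vanishes on $(-\infty,a)$ or on $(-a,\infty)$ is zero. So (A2) holds, and the optimal bounded-influence Wald-type test is itself inadmissible. The sign test shows that $b_0\le\pi/2$. Theorem \ref{T3} gives
\[
1-e_W(b)=e^{-(1+o(1))b/2},\qquad 1-e^*(b)=e^{-(1+o(1))b}.
\]
As the required efficiency tends to one, the optimal test needs half the level sensitivity of the best Wald-type test.

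\subsection{Test for Correlation in the Bivariate Normal Model}

At zero correlation and in standardized coordinates, $\Lambda=x_1x_2$. The MDPDE has $\psi\propto x_1x_2e^{-\beta(x_1^2+x_2^2)/2}$, so Theorem \ref{T1} applies again. Since $\log P(|\Lambda|>t)\sim-t$,
\[
1-e_W(b)=e^{-(1+o(1))\sqrt b},\qquad 1-e^*(b)=e^{-(2+o(1))\sqrt b}.
\]
In the limit, the optimal test needs a quarter of the level sensitivity.

\subsection{Regression with a Heavy-tailed Covariate}

Let $y=\theta x+e$, where $e$ is standard normal and independent of $x$, and $P(|x|>t)\asymp t^{-\nu}$ with $\nu>2$. Then $\Lambda\propto xe$ and $\tau(b)\asymp b^{1-\nu/2}$. Hence
\[
1-e_W(b)\asymp b^{1-\nu/2},\qquad 1-e^*(b)\asymp b^{2-\nu}.
\]
The efficiency that a Wald-type test reaches with sensitivity $b$ is reached by the optimal test with sensitivity of order $\sqrt b$.

\section{Concluding Remarks}

Under the conditions of Theorem \ref{T1}, no choice of estimator or tuning parameter makes a robust Wald-type test admissible for the comparison of worst-case level and power at the model. The sample carries information on whether it has been contaminated in a harmful way, and the better tests use it.

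Some limits of the results should be noted. The constant $\eta$ in Theorem \ref{T1} is not optimized and may be small, and no comparison of powers is claimed when $\varepsilon>\eta|A\delta|$. Hampel's problem, as posed here, constrains only the level. The exact optimum in Theorem \ref{T2} may therefore have unbounded power influence, unlike the bounded tests of Theorems \ref{T1} and \ref{T3}. For $r>1$ the optimal penalty is characterized by (\ref{dual}) but is not given in closed form. Finally, for composite hypotheses the results are local at $\theta_0$. All our statistics are orthogonal to the nuisance scores, but we have not studied the additional smoothness needed to substitute an estimator of the nuisance parameter. For simple hypotheses this question does not arise.

\section*{References}
\begin{description}\small
\item Basu, A., Mandal, A., Mart\'in, N. and Pardo, L. (2016). Generalized Wald-type tests based on minimum density power divergence estimators. \emph{Statistics} 50, 1--26.
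\item Canonne, C., Hopkins, S. B., Li, J., Liu, A. and Narayanan, S. (2023). The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. arXiv:2307.10273.
\item Ghosh, A., Mandal, A., Mart\'in, N. and Pardo, L. (2016). Influence analysis of robust Wald-type tests. \emph{J. Multivariate Anal.} 147, 102--126. arXiv:1406.6519.
\item Hampel, F. R., Ronchetti, E., Rousseeuw, P. J. and Stahel, W. A. (1986). \emph{Robust Statistics: The Approach Based on Influence Functions}. Wiley.
\item Hausman, J. A. (1978). Specification tests in econometrics. \emph{Econometrica} 46, 1251--1271.
\item He, X. and Simpson, D. G. (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. \emph{Ann. Statist.} 21, 314--337.
\item Heritier, S. and Ronchetti, E. (1994). Robust bounded-influence tests in general parametric models. \emph{J. Amer. Statist. Assoc.} 89, 897--904.
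\item Huber, P. J. (1965). A robust version of the probability ratio test. \emph{Ann. Math. Statist.} 36, 1753--1758.
\item Huber, P. J. and Strassen, V. (1973). Minimax tests and the Neyman--Pearson lemma for capacities. \emph{Ann. Statist.} 1, 251--263.
\item Janssen, A. (1995). Principal component decomposition of non-parametric tests. \emph{Probab. Theory Related Fields} 101, 193--209.
\item Milbrodt, H. and Strasser, H. (1990). On the asymptotic power of the two-sided Kolmogorov--Smirnov test. \emph{J. Statist. Plann. Inference} 26, 1--23.
\item M\"uller, C. (1998). Optimum robust testing in linear models. \emph{Ann. Statist.} 26, 1126--1146.
\item Peracchi, F. (1991). Robust M-tests. \emph{Econometric Theory} 7, 69--84.
\item Rieder, H. (1978). A robust asymptotic testing model. \emph{Ann. Statist.} 6, 1080--1094.
\item Rieder, H. (2000). Neighborhoods as nuisance parameters? Robustness vs.\ semiparametrics. arXiv:1412.1711.
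\item Ronchetti, E. (1982). \emph{Robust Testing in Linear Models: The Infinitesimal Approach}. Doctoral thesis, ETH Z\"urich.
\item SenGupta, A. and Vermeire, L. (1986). Locally optimal tests for multiparameter hypotheses. \emph{J. Amer. Statist. Assoc.} 81, 819--825.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Wang, P. C. C. (1981). Robust asymptotic tests of statistical hypotheses involving nuisance parameters. \emph{Ann. Statist.} 9, 1096--1106.
\end{description}

\appendix
\section{Appendix}

The letter $C$ denotes positive constants that may change from line to line.

\subsection{Auxiliary Results}

\textbf{Bounded dual functions.} Given finitely many linearly independent integrable functions, there is a bounded function with any prescribed inner products with them. Otherwise a nontrivial combination of them would annihilate $L^\infty$. By truncating and then correcting with such functions, we see that bounded functions are dense in $\V$.

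\medskip\noindent\textbf{The set $\mathcal C$.} It is convex and contains $0$. It is also closed. Indeed, suppose that $\bar h_n$ converges. Then $h_n-\bar h_n$ is $L^1$-bounded in a finite-dimensional space, so a subsequence of $h_n$ converges in $L^2$ to a density. Moreover, $\ip{\bar h}f=\E hf$ for $f\in\V$, so that
\begin{equation}\label{bd}
|\ip gf|\le\|f\|_\infty\qquad(g\in\mathcal C,\ f\in\V).
\end{equation}

\noindent\textbf{The representation (\ref{rep}).} This is the standard passage to the limit experiment (van der Vaart, 1998, Chapters 15 and 25). Take an orthonormal basis $(e_j)$ of the mean zero functions. Under $F$, the sequence $(\varphi_n,Z_n(e_1),Z_n(e_2),\dots)$ converges in law along a subsequence. Le Cam's third lemma, followed by conditioning on $(Z(f))_{f\in\V}$, gives (\ref{rep}). Conversely, approximate a given $\varphi$ in $L^2$ by continuous $[0,1]$-valued functions of finitely many $Z(e_j)$ with $e_j\in\V$. Replace $Z$ by $Z_n$ and diagonalize over a countable dense set of $g$. Convergence extends to all $g$, since the limiting total variation distance between $F_{n,g}^n$ and $F_{n,g'}^n$ is at most $\|g-g'\|$.

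\medskip\noindent\textbf{A Gaussian comparison.} Let $X\sim N(0,I_r)$ and $Y\sim N(0,I_q)$ be independent, and let $e$ denote the first coordinate vector in either space. Put
\[
p_\lambda(a,s)=P\big(|X+ae|-\lambda|Y+se|>c_\lambda\big),
\]
where $c_\lambda$ is determined by $p_\lambda(0,0)=\alpha$. This function increases in $a\ge0$ and decreases in $s\ge0$.

\begin{lemma}\label{L}
For every $\omega>0$ there are $\kappa,C>0$ such that, for all small $\lambda>0$ and simultaneously for all $a\ge0$,
\begin{enumerate}
\item[(a)] $p_\lambda(a,\lambda a)\ge G((1-C\lambda^2)a)$;
\item[(b)] $p_\lambda(a,0)\le G((1+C\lambda)a)$;
\item[(c)] $p_\lambda(a,\omega a)\le G((1-\kappa\lambda)a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $c=\sqrt\chi$ and $J(R,a)=P(|X+ae|\le R)$. Then
\[
1-G(a)=J(c,a),\qquad 1-p_\lambda(a,s)=\E J(c_\lambda+\lambda|Y+se|,a).
\]
By the implicit function theorem, $c_\lambda$ is smooth for small $\lambda\ge0$, and $c_\lambda=c-\lambda\E|Y|+O(\lambda^2)$.

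\emph{Large $a$.} Differentiation under the integral shows that $-\partial_a\log J\in[a-R,a+R]$. After rescaling the ball to radius one, it also shows that $0\le\partial_R\log J\le r/R+a$. Hence there are $a_0\ge1$ and $C_1$ such that, for $a\ge a_0$, $0\le x\le1/2$ and small $\lambda$,
\begin{gather}
e^{xa^2/4}\le\frac{J(c,(1-x)a)}{J(c,a)}\le e^{2xa^2},\label{j1}\\
\frac{J(c,(1+x)a)}{J(c,a)}\le e^{-xa^2/2},\qquad \frac{J(c_\lambda,a)}{J(c,a)}\ge e^{-C_1\lambda a}.\label{j2}
\end{gather}
Since $1-p_\lambda(a,0)\ge J(c_\lambda,a)$, part (b) follows from (\ref{j2}) with $x=2C_1\lambda$.

By Pr\'ekopa's theorem, $J(\cdot,a)$ is log-concave. Thus $J(c+\Delta,a)\le J(c,a)e^{L\Delta}$, where $L=\partial_R\log J(c,a)\in[0,2a]$ if $a_0\ge r/c$. The variable $\Delta=c_\lambda-c+\lambda|Y+\lambda ae|$ is a $\lambda$-Lipschitz function of $Y$, with mean at most $C\lambda^2a$. Gaussian concentration gives
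\[
\E e^{L\Delta}\le e^{L\E\Delta+L^2\lambda^2/2}\le e^{C\lambda^2a^2}.
\]
Part (a) now follows from (\ref{j1}).

For (c), enlarge $a_0$, independently of $\lambda$, so that
$c_\lambda+\lambda|Y+\omega ae|\ge c+\lambda\omega a/2$ on the event $\{Y_1\ge0\}$. The triangle inequality gives $J(c+xa,a)\ge J(c,(1-x)a)$. By (\ref{j1}), (\ref{j2}) and the arithmetic--geometric mean inequality,
\[
\frac{1-p_\lambda(a,\omega a)}{J(c,a)}\ge\tfrac12e^{\lambda\omega a^2/8}+\tfrac12e^{-C_1\lambda a}\ge e^{\lambda\omega a^2/32},
\]
provided that $a_0\ge16C_1/\omega$. By (\ref{j1}), part (c) holds with $\kappa=\omega/64$.

\emph{Bounded $a$.} Fix this $a_0$, and let $0\le\vartheta\le\max(1,\omega)$. Write $p_\lambda(a,\vartheta a)$ as an integral against the shifted normal density of $Y$. This shows that it is smooth in $(\lambda,a)$ for small $\lambda\ge0$ and $|a|\le a_0$, with derivatives bounded uniformly in $\vartheta$. It is even in $a$ and equals $\alpha$ at $a=0$. Its second derivative in $\lambda$ is therefore $O(a^2)$, and
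\[
p_\lambda(a,\vartheta a)=G(a)-\lambda\,\partial_RJ(c,a)\big\{\E|Y+\vartheta ae|-\E|Y|\big\}+O(\lambda^2a^2).
\]
On this range $\partial_RJ(c,a)\asymp1$, and the expression in braces is of exact order $\vartheta^2a^2$. Also $G'(a)\asymp a$ on $[0,2a_0]$. Taking $\vartheta=\lambda$, $0$ and $\omega$ gives (a), (b) and (c), after adjusting $C$ and $\kappa$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

\emph{Construction of $v$.} We find a bounded vector $v$, with orthonormal components orthogonal to $\mathcal E$, and a number $\rho\in(0,\gamma)$, such that for every distribution $H$
\begin{equation}\label{det}
|H\psi|\ge\gamma-\rho\quad\Longrightarrow\quad|Hv|\ge\rho .
\end{equation}

Fix $y$ with $|y|=\gamma$. For some $x_y>0$, the space $\mathcal E$ contains no $F$-density supported on $U_y=\{|\psi-y|<2x_y\}$. Otherwise, since $\mathcal E$ is finite-dimensional, a limit of such densities would contradict (A2).

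The densities supported on $U_y$ form a closed, bounded and convex subset of $L^1$. It is disjoint from the finite-dimensional space $\mathcal E$, and so has positive distance from it. The Hahn--Banach theorem gives a bounded $v_y$, orthogonal to $\mathcal E$, with $\E hv_y\ge1$ for all these densities $h$. That is, $v_y\ge1$ almost everywhere on $U_y$. If $U_y$ is null, take $v_y=0$.

Cover the sphere $\{|y|=\gamma\}$ by finitely many balls with centres $y_j$ and radii $x_{y_j}$. Let $v$ be an orthonormal basis of the span of the $v_{y_j}$. The bounds and linear relations among these functions and $\psi$ hold outside one null set. On that set, give all the functions their values at one point outside it, so that the relations hold everywhere.

Suppose that $|H\psi|\ge\gamma-\rho$, and let $y=\gamma H\psi/|H\psi|$. Then $H|\psi-y|^2\le2\gamma\rho$. If $y$ lies in the $j$th ball, Chebyshev's inequality gives $H(U_{y_j}^c)\le2\gamma\rho/x_{y_j}^2$. So $Hv_{y_j}\ge1/2$ when $\rho$ is small. Then $|Hv|$ is bounded below by a positive constant, and (\ref{det}) follows on decreasing $\rho$.

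\emph{Construction of $\widetilde\psi$.} By (A1), the constant $1$, a basis of $\mathcal N$ and the components of $\psi$, $\Lambda$ and $v$ are linearly independent. Hence there is a bounded vector $\zeta$, with components in $\V$ orthogonal to those of $\psi$ and $v$, such that $\E\zeta\Lambda^T=A$. Put
\[
t=\lambda^{3/2},\qquad\widetilde\psi=(I_r+t^2\E\zeta\zeta^T)^{-1/2}(\psi+t\zeta),\qquad\widetilde A=\E\widetilde\psi\Lambda^T .
\]
The components of $(\widetilde\psi,v)$ are orthonormal. For small $\lambda$,
\[
|\widetilde A\delta|\ge(1+t/2)|A\delta|,\qquad |H\widetilde\psi|\le|H\psi|+Ct\le\gamma+Ct\le2\gamma .
\]
Take $c=c_\lambda$ in (\ref{new}). By (\ref{clt}), the rejection probability is
\[
p_\lambda\big(|\widetilde A\delta+\varepsilon H\widetilde\psi|,\ \varepsilon|Hv|\big)+o(1),
\]
uniformly in $H$. In particular it tends to $\alpha$ when $\delta=0$ and $\varepsilon=0$.

\emph{The level.} Let $\delta=0$, and apply Lemma \ref{L} with $\omega=\rho/(2\gamma)$. If $|H\psi|\ge\gamma-\rho$, then (\ref{det}), monotonicity and part (c) bound the limiting rejection probability by
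$G((1-\kappa\lambda)(\gamma+Ct)\varepsilon)$. Otherwise part (b) bounds it by $G((1+C\lambda)(\gamma-\rho+Ct)\varepsilon)$. Since $t=o(\lambda)$, both bounds are at most $G((1-\kappa\lambda/2)\gamma\varepsilon)$ for small $\lambda$.

\emph{The power.} Fix such a $\lambda$, so small that also $(1-C\lambda^2)(1+t/4)\ge1+t/8$. This is possible because $\lambda^2=o(t)$. Put
\[
\eta=\min\{\kappa\lambda/2,\ t/8,\ t/(8\gamma),\ \lambda/\sup|v|\}.
\]
If $\varepsilon\le\eta|A\delta|$, then $a=|\widetilde A\delta+\varepsilon H\widetilde\psi|\ge(1+t/4)|A\delta|$ and $\varepsilon|Hv|\le\lambda a$. By part (a), the limiting power is at least $G((1+t/8)|A\delta|)$. The strict inequalities in the theorem follow from (\ref{wald}).

\subsection{Proof of Theorem \ref{T2}}

\emph{Part 1.} We have $\ip KQ=k^{-1}\E[\varphi T(Q)]$ and $\E T(Q)^2=2\|Q\|^2$. So the operators $K$ of level $\alpha$ tests form a convex, weakly compact set of Hilbert--Schmidt operators, with $\|K\|\le\sqrt2/k$. Also $S=\sup_{D\in\mathcal D}\ip KD$. Hence the supremum $e^*(b)$ is attained, and
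\[
re^*(b)=\max_K\inf_{\lambda\ge0,\,D\in\mathcal D}\{\ip K{\Pi-\lambda D}+\lambda b\}.
\]
The pairs $(\lambda,\lambda D)$ form a convex set, and the expression in braces is affine and continuous in each argument. The minimax theorem gives (\ref{dual}) with an infimum.

We show that the infimum is attained. With $T=T(Q)$, the test
\[
\alpha+\min(\alpha,1-\alpha)\big(1\{T>0\}-P(T>0)\big)
\]
shows that $k\sigma(Q)\ge\frac12\min(\alpha,1-\alpha)\E|T|$. Since $\E T^4\le15(\E T^2)^2$, H\"older's inequality gives $\sigma(Q)\ge\|Q\|/C$. Along a minimizing sequence, $\lambda_n$ and $\lambda_nD_n$ are therefore bounded. Pass to a subsequence on which $\lambda_n\to\lambda$ and $\lambda_nD_n$ converges weakly. If $\lambda>0$, the limit lies in $\lambda\mathcal D$. If $\lambda=0$, the limit is zero by (\ref{bd}). Since $\sigma$ is weakly lower semicontinuous, we obtain a minimizer.

\emph{Part 2.} Let $K$ belong to an optimal test, let $(\lambda,D)$ be a minimizer, and put $Q=\Pi-\lambda D$. Then
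\[
re^*(b)=\ip K\Pi\le\ip KQ+\lambda b\le\sigma(Q)+\lambda b=re^*(b).
\]
Consequently
\begin{equation}\label{slack}
\ip KQ=\sigma(Q),\qquad\lambda\ip KD=\lambda b .
\end{equation}
Suppose that $Q=0$. Then $\lambda>0$ and every test satisfies $r\,\eff\le\lambda S$, so $b_0\ge r/\lambda$. Also $\lambda b=re^*(b)\le r$. This contradicts $b>b_0$.

Thus $Q\ne0$, and $T(Q)$ has a continuous distribution. By (\ref{slack}) and the Neyman--Pearson lemma, the optimal test is $1\{T(Q)>c\}$ almost surely.

This test is even in each $Z(e_j)$, so $K$ is diagonal in the eigenbasis of $Q$. Its $j$th eigenvalue is $k^{-1}\operatorname{Cov}(\varphi^*,Z(e_j)^2)$, and we claim that it has the same sign as $q_j$. If $q_j=0$, it vanishes by independence. Otherwise, given the other coordinates, $\varphi^*$ equals $1\{Z(e_j)^2>t\}$ when $q_j>0$ and $1\{Z(e_j)^2<t\}$ when $q_j<0$. The threshold $t$ is positive with positive probability, because $0<\alpha<1$. This proves the claim.

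If $\varphi^*$ is Wald-type, then $K$ is the projection on the span of $\psi$. So $Q\ge0$, and this span is the range of $Q$. Since $Q\le\Pi$, it coincides with the span of $\Lambda$, and $\varphi^*=\varphi_0$.

\emph{Part 3.} If $\lambda=0$, take $s_1=s_2=0$. Assume that $\lambda>0$. Mixing a bounded-influence Wald-type test with the constant test shows that $e^*(b)>0$. So $K$, and hence $Q$, has a positive eigenvalue. There is only one, because $Q\le\Pi$ and $\Pi$ has rank one. We may thus write
\[
K=a\otimes a-N,\qquad N\ge0,\qquad Na=0 .
\]

\emph{Step 1: $D$ vanishes on $\ker K=\ker Q$.} If $Qf=0$, then $\lambda Df=\ip\Lambda f\Lambda$. For any $g\in\V$, the Cauchy--Schwarz inequality for $\lambda D$ gives
\[
\ip\Lambda f^2\ip\Lambda g^2\le\ip\Lambda f^2\ip{\lambda Dg}g .
\]
If $\ip\Lambda f\ne0$, this says that $Q\le0$, which is false. Hence $Df=0$.

\emph{Step 2: $D$ is a mixture of two points.} Choose finitely supported probabilities $\mu_n$ on $\mathcal C$ with $D_n=\int g\otimes g\,d\mu_n\to D$. Define the affine map
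\[
V(g)=(\sqrt b,\,N^{1/2}g)\in\mathbb R\oplus\V .
\]
The constraint $S\le b$ says that $|\ip ag|\le\|V(g)\|$ on $\mathcal C$. By (\ref{slack}), $\int(\|V\|^2-\ip ag^2)d\mu_n\to0$. Since $\|V\|\ge\sqrt b$, it follows that
\begin{equation}\label{gap}
\int\big(\|V(g)\|-|\ip ag|\big)\,d\mu_n\to0 .
\end{equation}

Split $\mathcal C$ into the parts $\{\ip ag\ge0\}$ and $\{\ip ag<0\}$. Along a subsequence their masses converge to $w_1$ and $w_2$. Consider a part with $w_i>0$. Let $\nu_n$ be the conditional law on it, and let $m_n\in\mathcal C$ be the mean of $\nu_n$. The second moment operators of $\nu_n$ are at most $CD_n$, so $m_n$ is bounded. Since $\ip ag$ has constant sign on this part,
\[
\int|\ip ag|\,d\nu_n=|\ip a{m_n}|\le\|V(m_n)\| .
\]
Put $z_n=V(m_n)/\|V(m_n)\|$. By (\ref{gap}),
\[
0\le\int\big(\|V\|-\ip V{z_n}\big)\,d\nu_n=\int\|V\|\,d\nu_n-\|V(m_n)\|\to0 .
\]

Let $V^\perp$ be the component of $V$ orthogonal to $z_n$. We have $\|V^\perp\|^2\le2\|V\|(\|V\|-\ip V{z_n})$, so the Cauchy--Schwarz inequality gives $\int\|V^\perp\|d\nu_n\to0$. The first coordinate of $V(g)-V(m_n)$ is zero, while that of $z_n$ is bounded away from zero. Hence $\|V(g)-V(m_n)\|\le C\|V^\perp(g)\|$, and
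\[
\int\|N^{1/2}(g-m_n)\|\,d\nu_n\to0 .
\]
Together with (\ref{gap}) and the constant sign, this also gives $\int|\ip a{g-m_n}|d\nu_n\to0$.

We have shown that $\int|\ip f{g-m_n}|d\nu_n\to0$ when $f=a$ and when $f$ is in the range of $N^{1/2}$. By Step 1 it also holds when $f\in\ker K$. These vectors span a dense subspace, and the second moment operators are bounded, so the convergence holds for all $f\in\V$.

For bounded $f$, the bound (\ref{bd}) upgrades this to convergence in mean square. The same bound shows that a part with $w_i=0$ contributes nothing to $\lim\ip{D_nf}f$. Let $g_i=\bar h_i\in\mathcal C$ be weak limits of the means along a common subsequence. Since bounded functions are dense in $\V$,
\[
D=\sum_{i:\,w_i>0}w_i\,g_i\otimes g_i .
\]
By (\ref{slack}), $\ip{Kg_i}{g_i}=b$ for each of these $i$.

\emph{Step 3: the form of $h_i$.} We can now write $\lambda D=\sum_i\bar s_i\otimes\bar s_i$, where $s_i=t_ih_i$ and $t_i>0$. There are at most two terms. After merging proportional terms, the $\bar s_i$ are linearly independent. This gives (\ref{three}).

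Each $g_i$ maximizes $\ip{Kg}g$ over the convex set $\mathcal C$. The first order condition is $\E[h\,Kg_i]\le b$ for all densities $h\in L^2$, with equality at $h_i$. Hence $Kg_i\le b$ almost everywhere, with equality where $s_i>0$.

The operator $Q$ has finite rank, and the eigenvalues of $K$ and $Q$ have the same signs. So $K=QR$ for a bounded positive definite operator $R$. The matrix $B_{ij}=\ip{\bar s_i}{R\bar s_j}$ is positive definite, and
\[
K\bar s_i=\ip\Lambda{R\bar s_i}\Lambda-\sum_jB_{ij}\bar s_j .
\]
Both $\Lambda$ and $s_j-\bar s_j$ are affine functions of $u$. Therefore $t_ib-K\bar s_i=(Bs)_i-\ell_i(u)$ with $\ell_i$ affine. Almost everywhere we thus have
\[
s\ge0,\qquad Bs-\ell(u)\ge0,\qquad s^T\{Bs-\ell(u)\}=0 .
\]
These are the Karush--Kuhn--Tucker conditions for (\ref{lcp}). An absent component is represented by $B_{ii}=1$, $B_{12}=0$ and $\ell_i=-1$.

\subsection{Proof of Theorem \ref{T3}}

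\emph{Wald-type tests.} We have $r(1-\eff)=\E|\Lambda-A^T\psi|^2$ and $|A^T\psi|\le\gamma\le\sqrt b$. This gives the lower bound in (\ref{lw}).

Let $R^2=(1-\rho)b$ and $\tau=\tau(R^2)$. The clipped score $\Lambda\min(1,R/|\Lambda|)$ is at $L^2$ distance $\sqrt\tau$ from $\Lambda$. Correct it by fixed bounded functions dual to $1$ and the components of $u$. We obtain $\xi=\Lambda+w$, where $w$ is orthogonal to $1$ and $u$, and
\[
|\xi|\le R+C\sqrt\tau,\qquad\E|w|^2\le C\tau .
\]
For large $b$, the vector $\psi=(I_r+\E ww^T)^{-1/2}\xi$ has $\gamma^2\le b$ and $r(1-\eff)\le\E|w|^2$. This proves (\ref{lw}).

\emph{The upper bound in (\ref{ls}).} If $\tau=0$, the classical test suffices. Otherwise fix $L'>1$ with $(1-\rho)L'/(L'-1)<1$, and put $L=kL'/f_r(\chi)$. Consider the level $\alpha$ test
\[
\varphi=1\{|X|^2>c+\Delta\},\qquad X=Z(\Lambda),\qquad\Delta=L|Z(w)|^2 .
\]
We can write $\Delta=L\sum_j\sigma_j^2Y_j^2$, where $Y_j=Z(e_j)$ and the $e_j$ are an orthonormal basis of the span of $w$. The variable $\Delta$ is independent of $X$, and $\E\Delta^2\le C\tau^2$. The density $f_r$ is positive near $\chi$ and bounded on $[\chi/2,\infty)$. So the level condition gives $|c-\chi|\le C\tau$ for large $b$, and
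\[
rk(1-\eff)=\E\big[(\varphi_0-\varphi)(|X|^2-\chi)\big]\le C\,\E(c+\Delta-\chi)^2\le C\tau^2 .
\]

By symmetry, $K=\eff\cdot\Pi-\sum_jk_j\,e_j\otimes e_j$. Gaussian integration by parts gives, for large $b$,
\[
k_j=2Lk^{-1}\sigma_j^2\,\E[Y_j^2f_r(c+\Delta)]\ge L'\sigma_j^2 .
\]
For $g\in\mathcal C$ we therefore have
\[
\ip{Kg}g\le|\E g\xi-\E gw|^2-L'|\E gw|^2\le\frac{L'}{L'-1}|\E g\xi|^2\le\frac{L'}{L'-1}(R+C\sqrt\tau)^2<b .
\]

To obtain bounded statistics, take a bounded $\Lambda'$ with orthonormal components in $\V$, close to $\Lambda$ in $L^2$. Put $\xi'=(\E\xi\Lambda'^T)^{-1}\xi$ and $w'=\xi'-\Lambda'$. Then $w'$ is bounded and orthogonal to $\Lambda'$. The same calculation gives $S\le b$ for the test based on $(\Lambda',w')$. Its efficiency converges to that of $\varphi$ as $\Lambda'\to\Lambda$.

\emph{The lower bound in (\ref{ls}).} Let $\varphi$ be optimal, and put $l=1-e^*(b)\in[0,1]$ and $\Gamma=\big||X|^2-\chi\big|$. Then $\E[|\varphi-\varphi_0|\Gamma]=rkl$.

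For a unit vector $g\in\V$, we have $|Z(g)^2-1|\le U:=1+|X|^2+Y^2$ with a standard normal $Y$ independent of $X$. For $0<t\le1/2$,
\[
k|\ip{(K-\Pi)g}g|\le\E[|\varphi-\varphi_0|U]\le\frac{rkl}t+\E[U\,1\{\Gamma<tU\}].
\]
On the event $\{\Gamma<tU\}$ we have $U\le2(1+\chi+Y^2)$. Also $P(\Gamma<x)\le Cx$ for all $x>0$. Conditioning on $Y$ shows that the last term is at most $Ct$. Take $t=\sqrt l/2$, or let $t\to0$ if $l=0$. We obtain
\begin{equation}\label{op}
b\ge\ip{Kg}g\ge|\E g\Lambda|^2-C\sqrt l\,\|g\|^2\qquad(g\in\mathcal C).
\end{equation}

Now let $R^2=(1+\rho/2)b$. For a unit vector $y$ put $s_y=(y^T\Lambda-R)_+$. If $s_y\ne0$, let $h=s_y/\E s_y$. Then
\[
\mu:=\E[h\,y^T\Lambda]=R+\frac{\E s_y^2}{\E s_y},\qquad\|\bar h\|^2\le\frac{\E s_y^2}{(\E s_y)^2}\le\frac{\mu^2}{\E s_y^2}.
\]
Substituting $g=\bar h$ in (\ref{op}) gives $(1-b/R^2)\E s_y^2\le C\sqrt l$. This is also true when $s_y=0$.

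Put $\vartheta^2=(1+\rho/2)/(1+\rho)<1$. Choose a finite set of unit vectors $y$ with $\max_yy^Tz\ge\vartheta|z|$ for all $z\in\mathbb R^r$. Summing over this set,
\[
\vartheta^2\tau\big((1+\rho)b\big)\le\sum_y\E s_y^2\le C\sqrt l ,
\]
which is the required bound.

\subsection{Proof of Theorem \ref{T4}}

Here the constants $C$ depend only on $\alpha$. By the local limit theorem for $\chi^2_r$, we have $1/C\le k\sqrt r\le C$.

\emph{Part 1.} The operator $Q_0=\Pi/\sqrt r$ has kernel $q_0(x,x')=\Lambda(x)^T\Lambda(x')/\sqrt r$, whose fourth moment under $F\times F$ is at most $m_4^2$. Clip $q_0$ to $[-L,L]$ and centre it in both variables. The resulting kernel is bounded by $4L$, and its operator $Q$ satisfies $\|Q-Q_0\|\le m_4/L$.

Let $T'=T(Q)+sY$, with $s>0$ and an independent standard normal $Y$, and choose $c$ with $P(T'>c)=\alpha$. Consider
\[
\varphi=P(T'>c\mid Z)=\Phi\big((T(Q)-c)/s\big).
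\]
The Neyman--Pearson lemma gives $\E[1\{T'>c\}T']\ge\E[\varphi_0T']$. Hence
\[
k\sqrt r\,(1-\eff)=\E[(\varphi_0-\varphi)T(Q_0)]\le2\E|T'-T(Q_0)|\le C(s+m_4/L).
\]
We choose $s$ and $L$, depending only on $\eta$, $m_4$ and $\alpha$, so that $\eff\ge1-\eta$.

The operator $K$ is diagonal in the eigenbasis of $Q$. Put $\phi_s(x)=s^{-1}\Phi'((x-c)/s)$ and $Z_j=Z(e_j)$. By integration by parts, the $j$th eigenvalue of $kK$ is $2q_j\E[Z_j^2\phi_s(T(Q))]$. Since $T(Q)-q_j(Z_j^2-1)$ is independent of $Z_j$,
\[
\big|\E[(Z_j^2-1)\phi_s(T(Q))]\big|\le2|q_j|\sup|\phi_s'|\le|q_j|/s^2 .
\]
Therefore $kK\le2\E[\phi_s(T(Q))]\,Q+2s^{-2}Q^2$, where $0\le\phi_s\le1/s$. For $g\in\mathcal C$, the bound on the kernel gives $\ip{Qg}g\le4L$ and $\|Qg\|\le4L$. Thus $kS\le8L/s+32L^2/s^2$, and $S\le b_\eta\sqrt r$.

\emph{Part 2.} We may assume that $\theta_0=0$ and $b\le\sqrt r$. Let $g_\mu(x)=e^{\mu^Tx-|\mu|^2/2}-1\in\mathcal C$. Take $\mu\sim N(0,\varsigma I_r)$, where $\varsigma=s/\sqrt r$ and $0<s\le1/4$. Then $\E\|g_\mu\|^2<\infty$, and $D=\E[g_\mu\otimes g_\mu]$ belongs to $\mathcal D$.

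We have $\ip D\Pi=r\varsigma$ and $\ip{g_\mu}{g_{\mu'}}=e^{\mu^T\mu'}-1$. Hence, uniformly in $r$,
\[
\|D-\varsigma\Pi\|^2=\Big(1-\frac{4s^2}r\Big)^{-r/2}-2\Big(1-\frac{s^2}r\Big)^{-r/2}+1-s^2\le Cs^4 .
\]
Since $\|K\|\le\sqrt2/k\le C\sqrt r$, every test with $S\le b$ satisfies
\[
b\ge\ip KD\ge s\sqrt r\,\eff-Cs^2\sqrt r .
\]
Taking $s=\frac14(b/\sqrt r)^{1/2}$ completes the proof.

\end{document}
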